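# UNLABELED SENSING: HOW MANY SOLUTIONS CAN THERE BE?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When linear measurements arrive without their labels, several signals may explain the same data. Elhami, Scholefield, Béjar and Vetterli [1] found $2N$ such signals for an odd number $N$ of equally spaced sampling vectors in the plane. In dimension $K$, their recovery algorithm starts from about $N^K$ candidates. We ask how many solutions are possible over all real sampling matrices of rank $K$.

For fixed $K\ge2$, we prove that there are $O(N^{\lfloor(2K-1)/3\rfloor})$ solutions, with an extra factor $\log N$ when $3$ divides $K$, and that the order $N^{\lfloor K/2\rfloor}$ occurs. The worst case is therefore linear in dimensions two and three, quadratic in dimension four, and cubic up to a logarithm in dimension six. In dimension three we obtain the explicit bound $12(N-2)$, which the tetrahedron, octahedron and icosahedron attain. If the sampling vectors are in general position, or are distinct points of an algebraic curve of bounded degree, we prove the bound $O(N^{\lfloor K/2\rfloor})$ in every dimension. For unrestricted matrices, the exact exponent remains open when $K=5$ or $K\ge7$.

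## 1. NUMBER OF SOLUTIONS FOR AN ARBITRARY SAMPLING MATRIX

We consider the noiseless problem

$$y=P\Phi x, \tag{1}$$

where $\Phi$ is a real $N\times K$ matrix of rank $K$ with rows $\varphi_1,\dots,\varphi_N$. A *solution* is a vector $x\in\mathbb R^K$ that satisfies (1) for some permutation matrix $P$. Rows and sample values may be repeated.

Let $M(K,N)$ be the largest number of solutions over all $\Phi$ and $y$. Equivalently, it is the largest number of distinct rearrangements of one vector that lie in a $K$-dimensional subspace of $\mathbb R^N$. Unless stated otherwise, constants depend only on $K$.

**Theorem 1.** *Fix $K\ge2$ and put $e=\lfloor(2K-1)/3\rfloor$. There are constants $c,C>0$ such that, for $N\ge2K$,*

$$cN^{\lfloor K/2\rfloor}\le M(K,N)\le\begin{cases}CN^{e}&\text{if }3\nmid K,\\ CN^{e}\log N&\text{if }3\mid K.\end{cases}$$

The first exponents are as follows.

| $K$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
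|---|---|---|---|---|---|---|---|---|
| lower bound | 1 | 1 | 2 | 2 | 3 | 3 | 4 | 4 |
| upper bound | 1 | 1 | 2 | 3 | 3 | 4 | 5 | 5 |

The upper bound comes from reading the samples in decreasing order. Let $\mathcal V$ be the set of distinct nonzero rows, and call $\langle\varphi,x\rangle$ the *height* of $\varphi$. We say that $x$ is *generic* if the vectors of $\mathcal V$ have distinct heights. For generic $x$, put $F_0=\{0\}$ and, for $j=1,\dots,K$,

$$b_j=\text{the highest vector of }\mathcal V\setminus F_{j-1},\qquad F_j=F_{j-1}+\mathbb Rb_j .$$

We call $(F_1,\dots,F_K)$ the *greedy flag* of $x$.

*Proof of Theorem 1.* We start with the lower bound. Suppose that a finite group of orthogonal maps permutes the rows. Then all points in an orbit of the group produce the same unordered samples. Almost every orbit has as many points as the group has elements.

Put $m=\lfloor K/2\rfloor$. Take as rows the vertices of $m$ regular polygons of nearly equal sizes, centered at the origin in mutually orthogonal planes. If $K$ is odd, add one vector orthogonal to these planes. The polygons can be rotated independently, so we get at least $\lfloor(N-1)/m\rfloor^m$ solutions.

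For the upper bound, Lemma 1 shows that it is enough to count greedy flags. We apply Lemma 2, proved in Section 2, with $t=\lceil K/3\rceil$. It bounds their number by

$$C\sum_r(N/r)^a\,r^b, \tag{2}$$

where $r$ runs over the powers of two in $[1,2KN]$ and

$$(a,b)=\begin{cases}(2s-1,\,2s-1)&\text{if }K=3s,\\(2s,\,2s-1)&\text{if }K=3s+1,\\(2s+1,\,2s)&\text{if }K=3s+2.\end{cases}$$

In all cases $a=e$. In the first case (2) has $O(\log N)$ equal terms. In the other two cases the terms decrease geometrically. □

**Lemma 1.** *For every $y$, the number of solutions of* (1) *is at most $2^K$ times the number of greedy flags.*

*Proof.* For each solution $x$, choose a generic $\tilde x$ so close to $x$ that all strict inequalities between heights are preserved. Assign to $x$ the vectors $b_j$ and the flag of $\tilde x$. Then

$$\langle b_j,x\rangle=\max_{\varphi\in\mathcal V\setminus F_{j-1}}\langle\varphi,x\rangle=\max_{\varphi\in(\mathcal V\cap F_j)\setminus F_{j-1}}\langle\varphi,x\rangle. \tag{3}$$

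Fix the flag, and suppose that the orthogonal projection of $x$ onto $F_{j-1}$ is known. Then the samples of all rows in $F_{j-1}$ are known. Remove them from $y$, with multiplicity. The largest remaining sample is the common value in (3), so this value is known too.

The projection of $x$ onto $F_j$ lies on a known line. Along this line, the last expression in (3) is a maximum of finitely many nonconstant affine functions. It is convex and is not constant on any interval, so it takes each value at most twice. Thus each of the $K$ steps leaves at most two choices. □

## 2. NUMBER OF GREEDY FLAGS

If every $K$ rows are independent, the flag depends only on the $K$ highest vectors. In general, many vectors may be skipped between $b_j$ and $b_{j+1}$. After such a step we introduce a new height threshold, which costs one extra variable. In return, $F_j$ has many representatives, so a random sample is likely to find one. The parameter $t$ below balances these two effects.

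**Lemma 2.** *Let $1\le t\le K-1$, $a=\lfloor(K+t-1)/2\rfloor$ and $b=K-1-t$. Then the number of greedy flags is at most* (2).

*Proof.* For each flag, fix one generic $x$ that produces it. Let $T_r(i)$ be the set of the $r$ highest vectors of $\mathcal V\setminus F_i$, or all of them if there are fewer than $r$. Call a step $j\in\{1,\dots,K-1\}$ *$r$-heavy* if

$$|T_r(j-1)\cap F_j|\ge\frac r{2K}.$$

Every step is $1$-heavy, and no step is $r$-heavy when $r>2KN$. Let $r$ be the largest power of two for which at least $t$ steps are $r$-heavy, and put

$$I=\{0\}\cup\{j:\ j\text{ is }2r\text{-heavy}\}.$$

By the choice of $r$, we have $|I|\le t$. There are $O(1)$ possible sets $I$. It therefore suffices to show that $O((N/r)^ar^b)$ flags have a given pair $(r,I)$. We fix this pair from now on.

For $1\le j\le K-1$, let $i(j)$ be the largest element of $I$ that is smaller than $j$. We claim that

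$$T_r(j-1)\subseteq T_{2r}(i(j)). \tag{4}$$

Write $i=i(j)$ and $T=T_{2r}(i)$. If $|T|<2r$, then $T=\mathcal V\setminus F_i$ and (4) is clear. Suppose that $|T|=2r$.

For $i<l<j$ we have $T\setminus F_{l-1}\subseteq T_{2r}(l-1)$, and step $l$ is not $2r$-heavy. Hence fewer than $r/K$ vectors of $T$ lie in $F_l\setminus F_{l-1}$. Summing over $l$ gives $|T\cap F_{j-1}|<r$. So $T\setminus F_{j-1}$ has more than $r$ elements. It is an initial segment of $\mathcal V\setminus F_{j-1}$ in decreasing order of height, which proves (4).

Now define

$$H_j=T_r(j-1)\cap F_j,\qquad \Omega=\{(\varphi,i):\ i\in I,\ \varphi\in T_{2r}(i)\}.$$

The sets $H_j\subseteq F_j\setminus F_{j-1}$ are nonempty and disjoint. At least $t$ of them have $r/(2K)$ or more elements. Also $|\Omega|\le2rt$, and $H_j\times\{i(j)\}\subseteq\Omega$ by (4).

Form a random set $R\subseteq\mathcal V\times I$ by keeping each pair independently with probability $p=1/(2r)$. We say that $R$ *captures* the flag if

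$$R\cap\Omega=\{(\psi_j,i(j)):\ 1\le j\le K-1\}\quad\text{for some }\psi_j\in H_j. \tag{5}$$

Different choices of $(\psi_j)$ give disjoint events, and $(1-p)^{2r}\ge1/4$. Each flag is therefore captured with probability at least

$$\Big(\frac r{2K}\Big)^tp^{K-1}(1-p)^{2rt}\ge c\,r^{-b}. \tag{6}$$

Next we bound the number of flags captured by a fixed $R$. For such a flag and each $i\in I$, choose a threshold $\tau_i$ strictly below the heights in $T_{2r}(i)$ and strictly above all other heights in $\mathcal V\setminus F_i$. We can take $\tau_0\ne0$. After multiplying $x$ and all thresholds by a positive number, $\tau_0=\pm1$. We treat the two signs separately.

To each $(\varphi,i)\in R$ associate the function

$$h_{(\varphi,i)}(x,\tau)=\langle\varphi,x\rangle-\tau_i .$$

It is affine in the $K+|I|-1\le K+t-1$ variables that remain once $\tau_0$ is fixed. Give it a label in $(\mathbb R^K)^I$, namely $\varphi$ in the $i$-th summand and zero elsewhere. These functions and labels do not depend on the flag.

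The label of $(\varphi,i)$ lies outside the subspace $E=\bigoplus_{i\in I}F_i$ exactly when $\varphi\notin F_i$. Among the functions with labels outside $E$, those indexed by $R\cap\Omega$ are positive at $(x,\tau)$ and all others are negative. Thus $R\cap\Omega$ is an exposed set of size $K-1$ in the sense of Lemma 3 below. That lemma leaves $O((|R|+1)^a)$ possibilities for it.

In (5) we have $F_j=\operatorname{span}(\psi_1,\dots,\psi_j)$. So each possibility comes from at most $(K-1)!$ flags, and $R$ captures $O((|R|+1)^a)$ flags.

Finally, $|R|$ is binomial with mean at most $tN/(2r)$. Since $r\le2KN$,

$$\mathbb E\,(|R|+1)^a=O\big((N/r+1)^a\big)=O\big((N/r)^a\big).$$

Dividing by the probability in (6) completes the proof. □

It remains to prove that ignoring an unknown subspace of labels costs only a constant factor.

**Lemma 3.** *Let $h_1,\dots,h_n$ be affine functions on $\mathbb R^D$, $D\ge1$, with labels $\ell_1,\dots,\ell_n\in\mathbb R^L$. Given a subspace $E\subseteq\mathbb R^L$, call an index $i$ visible if $\ell_i\notin E$. Call a set $B$ of indices exposed if, for some subspace $E$ and some $z\in\mathbb R^D$,*

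- *every $i\in B$ is visible and has $h_i(z)>0$;*
- *every other visible $i$ has $h_i(z)<0$.*

*Then there are $O((n+1)^{\lfloor D/2\rfloor})$ exposed sets of size at most $k$, with a constant depending only on $D$, $L$ and $k$.*

*Proof.* Fix a witness $(E,z)$ for each exposed set. Add $D+1$ auxiliary affine functions such that the region $\Sigma$ where all of them are nonpositive is a simplex with every witness point in its interior. The auxiliary indices are always considered visible.

Perturb all functions slightly, leaving the labels unchanged. The witnesses remain valid because their inequalities are strict. We may thus assume that any $D$ gradients are independent and that no $D+1$ functions have a common zero. Fix a vector $\xi$ outside the span of any $D-1$ gradients.

Let $B$ be exposed, with $|B|\le k$. The inequalities $h_i\ge0$ for $i\in B$ and $h_i\le0$ for the other visible $i$ define a nonempty polytope. Choose a vertex $v$ of it. The set $J$ of indices with $h_i(v)=0$ has exactly $D$ elements, all visible. Put

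$$B'=B\setminus J=\{i\text{ visible}:h_i(v)>0\},\qquad U=\{i\text{ visible}:h_i(v)\le0\}.$$

We first count the possible vertices $v$, and then the sets $B$ belonging to one vertex.

For a sign $\sigma$, write $\sigma\xi=\sum_{i\in J}\lambda_i\nabla h_i$. All $\lambda_i$ are nonzero. Choose $\sigma$ so that $S=\{i\in J:\lambda_i<0\}$ has at most $\lfloor D/2\rfloor$ elements. If $h_i(w)=0$ on $S$ and $h_i(w)\le0$ on $J$, then

$$\langle\sigma\xi,w-v\rangle=\sum_{i\in J\setminus S}\lambda_ih_i(w)\le0,\quad\text{with equality only for }w=v. \tag{7}$$

There are $O((n+1)^{\lfloor D/2\rfloor})$ pairs $(S,\sigma)$. We show that each pair allows only $O(1)$ vertices $v$.

For $A\subseteq\{1,\dots,n\}$, let

$$\operatorname{val}(A)=\max\{\langle\sigma\xi,w\rangle:\ w\in\Sigma,\ h_i(w)=0\ (i\in S),\ h_i(w)\le0\ (i\in A)\},$$

with value $-\infty$ if there is no feasible point. Some subset $\beta(A)\subseteq A$ with at most $D+1$ elements has the same value. This follows from Helly's theorem, applied to the constraints in $A$ within the convex set

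$$\{w\in\Sigma:\ h_i(w)=0\ (i\in S),\ \langle\sigma\xi,w\rangle>\operatorname{val}(A)\}.$$

Fix a choice of $\beta(A)$ that depends only on $A$, $S$ and $\sigma$.

We maintain a subspace $W\subseteq E$ and a set $Z\subseteq B'$, starting from $W=\{0\}$ and $Z=\emptyset$. Put $A=\{i\le n:\ i\notin Z,\ \ell_i\notin W\}$. This set contains every non-auxiliary index of $U$. One of the following cases holds.

- $\beta(A)\subseteq U$. Then $v$ is feasible for $\beta(A)$, so $\operatorname{val}(A)\ge\langle\sigma\xi,v\rangle$. Since $J\subseteq U$, every point feasible for $A$ satisfies (7). Hence $v$ is the unique optimal point for $A$, and we stop.
- Some $i\in\beta(A)$ is not visible. We replace $W$ by $W+\mathbb R\ell_i$, which increases its dimension.
- Some $i\in\beta(A)$ belongs to $B'$. We add it to $Z$.

There are at most $L+k$ updates. Each is one of at most $2(D+1)$ options determined by $(S,\sigma)$ and the earlier updates. The sequence of updates determines $v$, so only $O(1)$ vertices belong to $(S,\sigma)$.

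Now fix $v$. This determines $J$ and the set $V=\{i:h_i(v)>0\}$, whose visible members form $B'$. Start again from $W=\{0\}$. As long as more than $k$ members of $V$ have labels outside $W$, one of the first $k+1$ of them is not visible, and we add its label to $W$.

After at most $L$ updates, each with $k+1$ options, at most $k$ members of $V$ have labels outside $W$. They include all of $B'$, because $W\subseteq E$. Since $B\subseteq B'\cup J$, only $O(1)$ sets $B$ belong to $v$. □

## 3. EXPLICIT BOUNDS IN THE 2D AND 3D CASES

**Theorem 2.** *For $N\ge3$ we have $M(2,N)=2N$ and $M(3,N)\le12(N-2)$. The second bound is an equality for $N=4,6,12$. For $N\ge5$ we also have $M(3,N)\ge4(N-2)$.*

*Proof.* The lower bounds come from symmetry groups, as in Theorem 1. A regular $N$-gon has $2N$ symmetries. A bipyramid over a regular $(N-2)$-gon has at least $4(N-2)$. The regular tetrahedron, octahedron and icosahedron have $24$, $48$ and $120$.

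Every solution satisfies $\|\Phi x\|=\|y\|$, so a line contains at most two solutions. When $K=2$, choosing the sample of one fixed nonzero row places $x$ on one of at most $N$ lines. This gives $M(2,N)\le2N$.

Let $K=3$ and $s=\sum_i\varphi_i$. Every solution satisfies $\langle s,x\rangle=\sum_ky_k$. If $s\ne0$, choosing the sample of one row not parallel to $s$ again places $x$ on one of at most $N$ lines. This gives at most $2N\le12(N-2)$ solutions.

Suppose that $s=0$. The convex hull $Q$ of the rows is then a three-dimensional polytope with the origin in its interior. If it has $n$ vertices, it has at most $3n-6$ edges. Assign to each solution the pair $(b_1,b_2)$ from the proof of Lemma 1. That proof shows that the pair determines $\langle b_1,x\rangle$ and $\langle b_2,x\rangle$. So each pair belongs to at most two solutions.

Measure heights with the generic vector $\tilde x$. We claim that $b_1$ is the only vertex of $Q$ higher than $b_2$. Any such vertex lies on $F_1$, so it is an endpoint of the segment $Q\cap F_1$. The upper endpoint is $b_1$. Since $s=0$, the average of the rows outside $F_1$ lies in this segment. This average is no higher than $b_2$, so neither is the lower endpoint. The claim follows, and there are two cases.

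- If $b_2$ is a vertex, it has a higher neighbor, which must be $b_1$. This gives at most $2(3n-6)$ pairs.
- Otherwise, write $b_2$ as a convex combination of at most four vertices, chosen independently of $\tilde x$. One of them is higher than $b_2$ and must be $b_1$. This gives at most $4(N-n)$ pairs.

In total there are at most $6N-12$ pairs, and hence at most $12(N-2)$ solutions. □

In particular, the equally spaced setting of [1] is as ambiguous as any planar setting. Theorem 1 of [1] states that even $N$ gives only two solutions. For the angles $2\pi m/N$ used there, however, the symmetry argument gives $2N$ solutions for almost every signal whether $N\ge3$ is even or odd.

## 4. SHARP ORDER IN HIGHER DIMENSIONS FOR SAMPLING ALONG CURVES

We say that $\Phi$ has *type $d$* if its rows can be split into at most $d$ groups so that any $d$ rows of a group span the same subspace as the whole group. There are two basic examples.

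- If every $K$ rows are independent, then $\Phi$ has type $K$.
- If the rows are distinct points of an algebraic curve of degree less than $d$, possibly reducible, then $\Phi$ has type $d$. Indeed, group the rows by irreducible component. By Bézout's theorem, a hyperplane containing $d$ points of a component contains the whole component.

The second example covers polynomials and trigonometric polynomials of fixed degree, sampled at arbitrary distinct points of the line or the circle.

**Theorem 3.** *Fix $K\ge2$ and $d\ge\max\{3,K\}$. Over all real $N\times K$ matrices of rank $K$ and type $d$, and over all $y$, the largest number of solutions of* (1) *is $\Theta(N^{\lfloor K/2\rfloor})$. The constants depend only on $K$ and $d$.*

*Proof.* The union of polygons in Theorem 1 has type $d$, which gives the lower bound.

For the upper bound we use McMullen's upper bound theorem [7] in the following form: for fixed $g$, a polyhedron in $\mathbb R^g$ defined by $n$ linear inequalities has $O((n+1)^{\lfloor g/2\rfloor})$ vertices.

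We keep $d$ fixed and use induction on the dimension, allowing affine measurements $f_i(x)=\langle\varphi_i,x\rangle+c_i$. Dimension zero is trivial. If a group consists of zero rows, we delete it and remove its constant values from $y$. Put $q=d^2$. If fewer than $q$ rows remain, there are at most $q!$ solutions. Otherwise, order the samples so that $y_1\ge y_2\ge\cdots$.

Take a solution $x$ and a labeling for it. Among the rows that receive $y_1,\dots,y_q$, at least $d$ belong to one group $\Gamma$. They span $G=\operatorname{span}\Gamma$, which has some dimension $g\ge1$. Let $u$ be the orthogonal projection of $x$ onto $G$. On $G$, consider the inequalities

$$f_i\le y_k,\qquad i\in\Gamma,\quad 1\le k\le q. \tag{8}$$

For each $k$, fewer than $k$ samples exceed $y_k$. Thus $u$ violates fewer than $q^2$ of these inequalities. It also satisfies $g$ linearly independent ones with equality.

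Keep each inequality in (8) independently with probability $1/2$. With probability at least $2^{-g-q^2}$, we keep these $g$ inequalities and none of the violated ones. In that event $u$ is a vertex of the resulting polyhedron. This polyhedron always has $O(N^{\lfloor g/2\rfloor})$ vertices. Taking expectations shows that there are $O(N^{\lfloor g/2\rfloor})$ possible points $u$ for the group $\Gamma$.

Given $u$, write $x=u+x'$ with $x'\in G^\perp$. The projections of the rows onto $G^\perp$ span that space and still have type $d$. By induction there are $O(N^{\lfloor(K-g)/2\rfloor})$ choices of $x'$. Since $\lfloor g/2\rfloor+\lfloor(K-g)/2\rfloor\le\lfloor K/2\rfloor$, summing over the groups completes the proof. □

## 5. COMPARISON WITH EARLIER WORK AND THE REMAINING GAP

### 5.1. Earlier bounds

For generic matrices, Unnikrishnan, Haghighatshoar and Vetterli [2] proved uniqueness when $N\ge2K$. Tsakiris et al. [3] showed that the first $K$ power sums leave at most $K!$ candidates, also for generic matrices.

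For an arbitrary matrix, assigning samples to $K$ independent rows gives the bound $N(N-1)\cdots(N-K+1)$. This is the size of the initial candidate set in [1, Algorithm 4]. The equation $\|\Phi x\|=\|y\|$ improves it to $2N^{K-1}$. We know of no earlier bound for arbitrary matrices with a smaller exponent.

At the opposite extreme, Huang, McKinnon and Satriano [4] asked how many permutations of a vector with distinct entries can lie on a hyperplane that does not contain them all. Pawlowski [5] answered this question, and Hunter, Pohoata and Zhu [6] refined the answer. Those results concern codimension one.

It is essential that the data are real. Over $\mathbb C$, placing the $n$-th roots of unity on each coordinate axis gives $N=Kn$ rows and at least $n^K$ solutions. No argument that also works over $\mathbb C$ can therefore lower the exponent $K$.

### 5.2. Origin of the methods

The polygons in orthogonal planes follow Lenz's construction from distance geometry. The random sampling in Lemma 2 and Theorem 3 is the method of Clarkson and Shor [9]. When all indices are visible, Lemma 3 is their bound for shallow levels of an arrangement. Bae, Oliver and Papadopoulou [11] give a different extension of that bound, to colored constraints.

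The choice of $S$ in (7) comes from Seidel's proof of the asymptotic upper bound theorem [8]. Branching on a basis of a linear program is a standard way to handle a few violated constraints [10]. Lemma 3 combines these ideas to handle arbitrarily many violated constraints whose labels lie in an unknown subspace. The constant in Theorem 2 parallels Weinberg's result that a 3-connected planar graph has at most four times as many automorphisms as edges [12].

### 5.3. The remaining gap

We conjecture that $M(K,N)=\Theta(N^{\lfloor K/2\rfloor})$ for every fixed $K$. We have proved this for $K\le4$, and up to a logarithm for $K=6$. Two observations show what further progress would require.

First, a single orbit of a symmetry group cannot improve the lower bound. By Jordan's theorem, a finite linear group has an abelian subgroup whose index is bounded in terms of $K$. This subgroup acts by signs on some lines and by rotations on at most $\lfloor K/2\rfloor$ planes, which together decompose $\mathbb R^K$. If it permutes the rows, each rotation is determined by the image of one row with a nonzero component in that plane. The group therefore has $O(N^{\lfloor K/2\rfloor})$ elements.

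Second, our count of greedy flags is sharp when $K=3m+1$. Write $\mathbb R^K$ as an orthogonal sum $\mathbb Ru_0\oplus(\mathbb R^3)^m$. Take a large positive multiple of $u_0$ and, in each of the $m$ blocks, the vectors $(s,s^2,s^3)-s^4u_0$ for $s=1,\dots,n$.

Set $\langle u_0,x\rangle=1$. In each block we can choose any pair $\alpha\ne\beta$ in $\{1,\dots,n\}$ and make the heights equal to $\alpha^2\beta^2-(s-\alpha)^2(s-\beta)^2$. After a small perturbation, $F_1=\mathbb Ru_0$ and the two highest vectors of the block are those indexed by $\alpha$ and $\beta$. Any three of the vectors $(s,s^2,s^3)$ are independent, so the flag determines every chosen pair. This gives at least $\binom n2^m$ flags, which is of order $N^{e}$. In these dimensions, a better upper bound must use the sample values beyond their role in Lemma 1.
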